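# A short proof for regularized two-stage submodular maximization under streaming

Claude

*Autonomous unpublished manuscript*

**Abstract** In regularized two-stage submodular maximization, one pass over a stream must produce a summary of at most $\ell$ elements. Each of $m$ monotone submodular functions then selects at most $k$ of them and pays a modular cost. Yang, Xu, Guo and Zhang stated a two-parameter guarantee for this problem. We obtain that guarantee, for all parameter values and with a better constant, from two short lemmas about a simpler algorithm. In particular, we get the weak approximation ratio $\rho=1/(5+\varepsilon)$ while storing $O(\ell/\varepsilon)$ elements. The change of algorithm is necessary: we give instances on which the original one has no constant ratio. Its announced ratio $0.2996$ does not follow from the two-parameter guarantee and fails on these instances, and we do not claim that ratio.

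**Keywords** submodular maximization, streaming model, two-stage, regularization, threshold technique

## 1 Introduction

One summary of a large dataset often has to serve many purposes. A news service, for example, may keep a small pool of articles and show each reader a few of them. Every reader has a utility with diminishing returns, and every article shown has a cost. This is the two-stage model of Balkanski et al. [2], with the regularizer added by Yang et al. [1]. Given monotone submodular functions $f_1,\dots,f_m$ and a modular cost $c$ on a ground set $\mathcal V$, the task is to maximize

$$G(S)=\frac1m\sum_{i\in[m]}\ \max_{T\subseteq S,\,|T|\le k}\,[f_i(T)-c(T)]\quad\text{subject to } |S|\le \ell. \tag{1}$$

In the streaming model the elements arrive once each, in arbitrary order, and only a few can be kept. An algorithm is judged by its solution, the number of elements it stores, and the number of oracle queries it makes per arrival.

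### 1.1 Our contributions

Let $S^*$ be an optimum of (1), and let $S_i^*\subseteq S^*$ attain the $i$-th inner maximum. Put

$$\Phi_\lambda=\frac1m\sum_{i\in[m]}[f_i(S_i^*)-\lambda c(S_i^*)],\qquad H(\alpha,\lambda)=\frac{(\lambda-1)\alpha}{(\alpha+1)\lambda+(\lambda-1)(\alpha+2)\alpha}.$$

The main theorem of [1] (Theorem 1 there) asserts that, for all $\alpha>0$ and $\lambda>1$, the one-pass algorithm of that paper finds a feasible $S$ with

$$G(S)\ge \frac{H(\alpha,\lambda)}{H(\alpha,\lambda)+1}\,\Phi_\lambda. \tag{2}$$

We give a deterministic one-pass algorithm that satisfies (2) over this whole range, with a better constant and a factor $k$ fewer queries.

The idea is to charge an arriving element for its own cost and for the slot it will occupy, and to scale both charges by the same factor. Only the surplus over this charge is compared with the threshold. The proof then needs no exchange lemma, no three-way partition of the optimum, no estimate of the optimal value, and no separate case for a full summary.

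Two points about the relation to [1] should be made plain.

- **The algorithm has to change.** Inequality (2) is false for the algorithm of [1], for every $\alpha$ and $\lambda$ and whichever positive threshold is used (Proposition 1). We therefore prove the same guarantee, in the same model, for a different acceptance rule.
- **We do not prove the ratio $0.2996$.** Corollary 1 of [1] deduces from (2) that $G(S)\ge\frac1m\sum_i[\rho f_i(S_i^*)-c(S_i^*)]$ with $\rho=0.2996$. However, the coefficient in (2) is always below $1/6$, by (6) below, and Proposition 1 refutes that corollary too. We prove $\rho=1/(5+\varepsilon)$, which exceeds every value of that coefficient.

### 1.2 Related work

For streaming maximization under a cardinality constraint, Badanidiyuru et al. [3] obtained the ratio $1/2-\varepsilon$ with a geometric grid of thresholds. Kazemi et al. [4] reduced the memory by discarding thresholds that are small compared with the best value found so far. We use both devices.

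Chakrabarti and Kale [5] record the marginal value of an element on arrival, evict the element with the smallest record, and analyze the set of all elements ever accepted. Our bookkeeping is theirs. Acceptance thresholds that grow with the current value divided by $k$ appear in Buchbinder et al. [6] and Chan et al. [7]. Subtracting a price from a marginal value is the usual step in primal-dual streaming algorithms, such as those of Levin and Wajc [8] and Ene and Nguyen [9].

For a single regularized function, Kazemi et al. [10] and Nikolakaki et al. [11] scale up the cost in the acceptance test, which gives $\rho\approx0.382$ in one pass. We apply this scaling to the cost and the price together.

For the two-stage problem without costs, Stan et al. [12] gave an offline $(1-e^{-2})/2$-approximation. Mitrovic et al. [13] gave a one-pass $1/(6+\varepsilon)$-approximation by comparing the average gain of the $m$ functions with a threshold, and we keep this outer structure. Their proof and its adaptation in [1] are the closest earlier work, and we know of no other argument for (2). For $c=0$, our result improves their ratio to $1/(5+\varepsilon)$.

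**Organization.** Section 2 fixes notation and Section 3 describes the algorithm. Section 4 proves the guarantee and then gives the counterexample, on which the proof does not depend. Section 5 concludes.

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$, $A+e=A\cup\{e\}$ and $f(e\mid A)=f(A+e)-f(A)$. Each $f_i:2^{\mathcal V}\to\mathbb R_+$ is given by a value oracle and is monotone and submodular. That is, $f_i(e\mid A)\ge f_i(e\mid B)\ge0$ whenever $A\subseteq B$. Adding the elements of a set $O$ to $A$ one at a time gives

$$f_i(O)\le f_i(A)+\sum_{o\in O\setminus A}f_i(o\mid A). \tag{3}$$

The cost is $c(T)=\sum_{e\in T}c(e)$ with $c(e)\ge0$, and $k,\ell$ are positive integers.

We assume $f_i(\emptyset)=0$. This loses nothing: subtracting $f_i(\emptyset)$ from each $f_i$ lowers $G$ and $\Phi_\lambda$ by the same nonnegative constant, and adding it back preserves any inequality $G(S)\ge r\Phi_\lambda$ with $r\le1$. The value of a singleton is then

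$$G(\{e\})=\frac1m\sum_{i\in[m]}\max\{0,f_i(\{e\})-c(e)\}.$$

## 3 Threshold-based streaming algorithm

Fix $\gamma>1$. A *run* with threshold $\tau>0$ keeps a summary $S$ and sets $T_1,\dots,T_m\subseteq S$ of size at most $k$, all initially empty. Each $x\in T_i$ has a weight $w_i(x)$, fixed when it enters. Let

$$W_i=\sum_{x\in T_i}w_i(x),\qquad W=\frac1m\sum_{i\in[m]}W_i.$$

When an element $e$ is *offered* to the run, its surplus for function $i$ is

$$b_i(e)=\max\Big\{0,\ f_i(e\mid T_i)-\gamma\Big(c(e)+\frac{W_i}{k}\Big)\Big\}. \tag{4}$$

If $\frac1m\sum_i b_i(e)<\tau$, the run rejects $e$. Otherwise it adds $e$ to $S$ and does the following for each $i$ with $b_i(e)>0$:

1. Set $w_i(e)=f_i(e\mid T_i)-c(e)$.
2. If $|T_i|=k$, remove an element of least weight from $T_i$. That element stays in $S$.
3. Insert $e$ into $T_i$.

A run never checks the budget $\ell$. Algorithm 1 enforces the budget through its choice of thresholds, which depends only on the best value $L$ found so far.

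---

**Algorithm 1** Surplus-streaming

**Input:** the stream, $\gamma>1$ and $\varepsilon\in(0,1]$.

1. Set $L\leftarrow0$ and $\hat S\leftarrow\emptyset$.
2. For each arriving element $e$:
   - (a) If $G(\{e\})>L$, set $(L,\hat S)\leftarrow(G(\{e\}),\{e\})$.
   - (b) Keep one run for each integer power $\tau$ of $1+\varepsilon$ with $L/\ell<\tau\le L$. Start missing runs empty, and delete all other runs.
   - (c) Offer $e$ to every run.
   - (d) For each run, if $W>L$, set $(L,\hat S)\leftarrow(W,S)$.
3. Return $\hat S$.

---

## 4 Theoretical analysis

The two lemmas concern a single run. Let $A_i$ be the set of elements that have ever belonged to $T_i$. The symbol $b_i(e)$ always denotes the surplus at the moment $e$ was offered.

**Lemma 1.** *Each $W_i$ is nondecreasing, and after every offer*

$$f_i(A_i)\le\frac{\gamma}{\gamma-1}W_i\qquad\text{and}\qquad \tau|S|\le W\le G(S).$$

*Proof.* Suppose $e$ enters $T_i$. Let $u=f_i(e\mid T_i)$ and $z=c(e)+W_i/k$, both taken before the update, so that $b_i(e)=u-\gamma z>0$. By induction $W_i\ge0$, and hence $z\ge0$. The removed element, if there is one, weighs at most $W_i/k$. So $W_i$ grows by at least

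$$u-z\ \ge\ \max\{\,b_i(e),\ (1-1/\gamma)u\,\}>0.$$

Meanwhile $f_i(A_i)$ grows by at most $u$, because $T_i\subseteq A_i$. This proves the first inequality. The same display shows that each accepted element raises $W$ by at least $\frac1m\sum_i b_i(e)\ge\tau$, so $\tau|S|\le W$.

Finally, list $T_i$ in arrival order as $x_1,\dots,x_r$. The elements $x_1,\dots,x_{j-1}$ were in $T_i$ when $x_j$ arrived, so $w_i(x_j)\le f_i(x_j\mid\{x_1,\dots,x_{j-1}\})-c(x_j)$. Summing over $j$ gives $W_i\le f_i(T_i)-c(T_i)$, and therefore $W\le G(S)$. ∎

The next lemma bounds the optimum by the same weights.

**Lemma 2.** *A run that is offered the whole stream ends with*

$$\Phi_\gamma\le\frac{\gamma^2}{\gamma-1}\,W+\ell\tau.$$

*Proof.* Take $S$, $A_i$ and $W_i$ at the end of the stream, and let $o\in S_i^*\setminus A_i$. When $o$ arrived, $T_i$ was a subset of $A_i$ of total weight at most $W_i$. Submodularity and (4) give

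$$f_i(o\mid A_i)\le\gamma c(o)+\gamma W_i/k+b_i(o).$$

If $o\in S$, then $b_i(o)=0$, since otherwise $o$ would have entered $T_i$. As $|S_i^*|\le k$, inequality (3) and Lemma 1 yield

$$f_i(S_i^*)-\gamma c(S_i^*)\le\frac{\gamma}{\gamma-1}W_i+\gamma W_i+\sum_{o\in S^*\setminus S}b_i(o).$$

Now average over $i$. Each of the at most $\ell$ elements of $S^*\setminus S$ was rejected, so its average surplus is below $\tau$. ∎

**Theorem 1.** *For every $\gamma>1$ and $\varepsilon\in(0,1]$, Algorithm 1 returns a set $\hat S$ with $|\hat S|\le\ell$ and*

$$G(\hat S)\ge\Big(\frac{\gamma^2}{\gamma-1}+1+\varepsilon\Big)^{-1}\Phi_\gamma. \tag{5}$$

*In particular, for every $\alpha>0$ and $\lambda>1$, the output for $\gamma=\min\{\lambda,2\}$ satisfies (2).*

*Proof.* Just before step (c), every run has $\tau|S|\le W\le L<\ell\tau$, by Lemma 1 and steps (d) and (b). Thus $|S|<\ell$ before an offer and $|S|\le\ell$ after it. Hence $\hat S$ is always feasible, and $G(\hat S)\ge L$ by Lemma 1.

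Let $L$ have its final value, and let $\tau>L/\ell$ be a power of $1+\varepsilon$. Since $L$ never decreases, the run with threshold $\tau$ is never deleted. An element $e$ that arrives while this run has not been started has $G(\{e\})<\tau$ by step (a), so an empty run would reject it anyway. Therefore the run with threshold $\tau$ on the whole stream either stays empty or coincides with a run of the algorithm. In both cases it ends with $W\le L$, and Lemma 2 gives

$$\Phi_\gamma\le\frac{\gamma^2}{\gamma-1}L+\ell\tau.$$

The infimum of $\ell\tau$ over these thresholds is at most $(1+\varepsilon)L$, including when $L=0$. This proves (5).

To deduce (2), put $\mu=\lambda/(\lambda-1)>1$. Then

$$\frac{H(\alpha,\lambda)+1}{H(\alpha,\lambda)}=3+\mu+\alpha+\frac{\mu}{\alpha}>5+\mu>6. \tag{6}$$

For $\gamma=\min\{\lambda,2\}$, the bracket in (5) is at most $4+\mu$ if $\lambda\le2$, and at most $6$ if $\lambda>2$. Since $\Phi_\gamma\ge\Phi_\lambda$ and $G(\hat S)\ge0$, inequality (2) follows. ∎

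Taking $\gamma=2$ gives the weak approximation ratio.

**Corollary 1.** *With $\gamma=2$, Algorithm 1 returns a set $\hat S$ such that*

$$G(\hat S)\ge\frac1m\sum_{i\in[m]}\frac{f_i(S_i^*)-2c(S_i^*)}{5+\varepsilon}\ge\frac1m\sum_{i\in[m]}\Big[\frac{f_i(S_i^*)}{5+\varepsilon}-c(S_i^*)\Big].$$

**Corollary 2.** *Algorithm 1 makes one pass, stores $O(\ell/\varepsilon)$ elements, and makes $O(m+\varepsilon^{-1}m\log\ell)$ queries per element.*

*Proof.* There are at most $1+\log_{1+\varepsilon}\ell$ runs at a time. Each offer takes $O(m)$ queries, as does step (a). Before step (c), the run with threshold $\tau$ holds at most $L/\tau$ elements. Over the thresholds $\tau>L/\ell$, these bounds form a geometric series with sum at most $\ell(1+1/\varepsilon)$. The only other stored elements are $e$ and those of $\hat S$. ∎

As in [1, 13], each run also keeps at most $mk$ references to describe the sets $T_i$. Here each reference carries one weight.

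It remains to show why the algorithm of [1] could not be kept. Put $g_i=f_i-\lambda c$. For each of its thresholds $\tau>0$, that algorithm starts from empty sets at the first element $e$ with $\frac1m\sum_i g_i(\{e\})\ge\tau$, and applies the following rule.

- The gain of $e$ for function $i$ is $g_i(T_i+e)-g_i(T_i)$ if $|T_i|<k$, and $\max_{y\in T_i}g_i(T_i+e-y)-g_i(T_i)$ otherwise. A gain below $\frac\alpha k g_i(T_i)$ is replaced by $0$.
- If $|S|<\ell$ and the average gain is at least $\tau$, then $e$ joins $S$, and each $T_i$ with positive gain makes the corresponding addition or swap.

**Proposition 1.** *For all $\alpha>0$, $\lambda>1$ and $k\ge2$, there is an instance on which this rule gives $G(S)\le k$ for every $\tau>0$, while*

$$\Phi_\lambda\ge k^2-k\qquad\text{and}\qquad\frac1m\sum_{i\in[m]}[\rho f_i(S_i^*)-c(S_i^*)]\ge\rho k^2-k\quad\text{for all }\rho\in[0,1].$$

*Proof.* Let $\eta_j=(\alpha+2)^{j-k^2}$ for $j\in[k^2]$. Choose an integer $m\ge k/\eta_1$ and put $\ell=km$, so that $\ell>k^2$. Split the points $1,\dots,k^2$ into consecutive blocks $B_1,\dots,B_k$ of size $k$. The function $f_i$ counts the points covered for $i$, and there are two kinds of elements:

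- $x_j$ covers the point $j$ for every function, and costs $(1-\eta_j)/\lambda$;
- $o_{p,i}$ covers $B_p$ for function $i$ and nothing for the others, and costs $1/\lambda$.

For $p=1,\dots,k$, the stream presents the $x_j$ with $j\in B_p$ in increasing order, followed by $o_{p,1},\dots,o_{p,m}$.

We claim that no $o_{p,i}$ is accepted. No element costs more than $o_{p,i}$, so its gain for any function is at most its marginal coverage for that function. Its average gain is thus at most $f_i(o_{p,i}\mid T_i)/m\le k/m\le\eta_1$. This proves the claim for $\tau>\eta_1$.

For $\tau\le\eta_1$, the rule starts at $x_1$ and accepts it with gain $\eta_1$. We show by induction that every $T_i$ consists of the last $k$ elements $x_j$ seen, or of all of them if there are fewer. On such a set, $g_i$ is the sum of the corresponding $\eta_j$, so the best swap for a new $x_j$ removes the oldest element. For $j\ge2$, the gain of $x_j$ is therefore at least

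$$\eta_j-\eta_{j-1}=(\alpha+1)\eta_{j-1}\ge\max\Big\{\tau,\ \frac\alpha k g_i(T_i)\Big\},$$

and $x_j$ enters every $T_i$. When $o_{p,i}$ arrives, $T_i$ already covers $B_p$, so $o_{p,i}$ is rejected. This completes the induction and proves the claim. Hence $S$ contains only elements $x_j$, and $G(S)\le k$.

The $\ell$ elements $o_{p,i}$ form a feasible summary, so $\Phi_1=G(S^*)\ge k^2-k/\lambda$. The average cost $\bar c=\frac1m\sum_i c(S_i^*)$ is at most $k/\lambda$. The two quantities in the statement equal $\Phi_1-(\lambda-1)\bar c$ and $\rho\Phi_1-(1-\rho)\bar c$, and their bounds follow. ∎

Thus the rule of [1] violates (2) for large $k$, and violates the ratio $0.2996$ already for $k=7$. The gap in its analysis lies between inequalities (9) and (10) of [1]. There, lower bounds on $f_i(A_i)$ and $f_i(A_i)-\lambda c(A_i)$ are combined with coefficients $(\lambda-1)/\lambda$ and $1/\lambda$. The result bounds $f_i(A_i)-c(A_i)$, but it is used as a bound on $f_i(A_i)-\lambda c(A_i)$. Our rule avoids this difficulty because its weights record the true cost, and only the test (4) scales it.

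## 5 Conclusion

Charging each element for its cost and its slot at one common rate reduces the analysis of the regularized two-stage problem to one invariant and one summation. This establishes the guarantee (2) for all parameter values, and gives the weak ratio $1/(5+\varepsilon)$ with $O(\ell/\varepsilon)$ stored elements. We leave open whether some other one-pass algorithm with comparable memory attains $\rho=0.2996$.

## References

1. Yang R Q, Xu D C, Guo L K, Zhang D M. Regularized two-stage submodular maximization under streaming. Sci China Inf Sci, 2022, 65(4): 140602
2. Balkanski E, Mirzasoleiman B, Krause A, Singer Y. Learning sparse combinatorial representations via two-stage submodular maximization. In: Proceedings of ICML, 2016
3. Badanidiyuru A, Mirzasoleiman B, Karbasi A, Krause A. Streaming submodular maximization: massive data summarization on the fly. In: Proceedings of KDD, 2014
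4. Kazemi E, Mitrovic M, Zadimoghaddam M, Lattanzi S, Karbasi A. Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity. In: Proceedings of ICML, 2019
5. Chakrabarti A, Kale S. Submodular maximization meets streaming: matchings, matroids, and more. Math Program, 2015, 154: 225–247
6. Buchbinder N, Feldman M, Schwartz R. Online submodular maximization with preemption. In: Proceedings of SODA, 2015
7. Chan T-H H, Huang Z, Jiang S H-C, Kang N, Tang Z G. Online submodular maximization with free disposal: randomization beats 1/4 for partition matroids. arXiv:1610.07770
8. Levin R, Wajc D. Streaming submodular matching meets the primal-dual method. In: Proceedings of SODA, 2021
9. Ene A, Nguyen H L. Streaming algorithm for monotone k-submodular maximization with cardinality constraints. In: Proceedings of ICML, 2022
10. Kazemi E, Minaee S, Feldman M, Karbasi A. Regularized submodular maximization at scale. In: Proceedings of ICML, 2021
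11. Nikolakaki S M, Ene A, Terzi E. An efficient framework for balancing submodularity and cost. arXiv:2002.07782
12. Stan S, Zadimoghaddam M, Krause A, Karbasi A. Probabilistic submodular maximization in sub-linear time. In: Proceedings of ICML, 2017
13. Mitrovic M, Kazemi E, Zadimoghaddam M, Karbasi A. Data summarization at scale: a two-stage submodular approach. In: Proceedings of ICML, 2018
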